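# Depth Matters Too: The Implicit Bias of Spherical Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Gaussian noise is the standard example of a training noise that fails to regularize. On a quadratically-parameterized model, HaoChen, Wei, Lee and Ma showed that label noise recovers a sparse ground truth, whereas Langevin dynamics need not even have a stationary distribution. We show that depth reverses this ranking. In the depth-$L$ version of their model, low-temperature Langevin dynamics recovers an $r$-sparse vector in $\mathbb R^d$ from $n$ samples if and only if $n\ge r+(d-r)/L$. Our main theorem nearly attains this threshold in polynomial time. Gradient descent with annealed spherical noise, no regularizer and an arbitrary initialization succeeds with about $(1+\gamma)d/L+O_\gamma(r\log L)$ samples, for every $\gamma>0$. At depth $d/r$ this is the compressed sensing rate $O(r\log(d/r))$. In the same network, label noise of any constant level needs $\Omega(d)$ samples.

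## 1 Introduction

An overparameterized model can fit its training data in many ways, and the noise in the optimizer helps decide which fit is returned. HaoChen et al. (2020) argued that the covariance of this noise is decisive. For the model $x\mapsto\langle v^{\odot2},x\rangle$, they proved that SGD with label noise recovers an $r$-sparse ground truth from $\widetilde O(r^2)$ samples, however large the initialization. For spherical Gaussian noise, they proved that the partition function is infinite when $n\le d/3$ and the ground truth is zero. Their explanation was that parameter-dependent noise seeks out points where the noise is small, and that spherical noise has only a weaker preference for flat minima.

The label noise half of this picture now has a detailed theory. The Gaussian half has mostly served as a negative control. This leaves a basic question. *Can noise that knows nothing about the data or the parameter select the ground truth among all interpolating solutions, and do so efficiently?*

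We answer this question in the depth-$L$ model, where $v^{\odot 2}$ is replaced by an $L$-th power. The table shows the results for a ground truth with entries in $\{0,\pm1\}$. It omits an additive logarithmic term in the first row.

| Noise | Number of samples | At $L=\lceil d/r\rceil$ |
|---|---|---|
| Gaussian, annealed, polynomial time (Theorem 2.1) | $(1+\gamma)d/L+O_\gamma(r\log L)$ suffice | $O(r\log(d/r))$ |
| Gaussian, constant level, long run (Theorem 2.2) | $r+(d-r)/L$ are necessary and sufficient | at most $2r$ |
| Label noise, constant level, long run (Theorem 2.3) | $\Omega(d^{1-2/L}r^{2/L})$ are necessary | $\Omega(d)$ |

So the failure of Gaussian noise at depth two is one end of an exact law: *each irrelevant parameter costs $1/L$ of a sample*. Label noise moves in the opposite direction. Its total variance at a predictor $u$ is roughly $\sum_k|u_k|^{2-2/L}$. This is the $\ell_1$ norm at depth two, but it tends to the squared $\ell_2$ norm as the depth grows. Which noise shape generalizes better therefore depends on the architecture.

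The main difficulty is the running time. The loss is non-convex, and the ground truth is a singular point of a $(d-n)$-dimensional set of global minima. We have no mixing bound at the temperatures where the signal is learned. Our proof needs equilibrium only at the initial temperature, where it follows from a hidden convexity. During cooling, we show that equilibrium of *one coordinate at a time* already controls the training loss with the sharp constant. As a result, the iterate never accumulates enough free energy to reach the bad minima.

### 1.1 Additional Related Works

Blanc et al. (2020) and Damian et al. (2021) showed that label noise reduces the trace of the Hessian. Li et al. (2022) derived the small-step limit for a general covariance near a smooth manifold of minima. In that limit they obtained $O(r\log d)$ samples for label noise at depth two. Pillaud-Vivien et al. (2022) related the depth-two label noise diffusion to the Lasso. Ding et al. (2022) observed numerically that the flattest solutions of deeper diagonal networks are not sparse. Theorem 2.3 proves a corresponding statement for the dynamics.

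Without noise, the depth-$L$ model finds sparse solutions from a small initialization (Woodworth et al., 2020; Li et al., 2021). Our initialization is arbitrary, and may have the wrong signs. Wei et al. (2026) and Das and Schramm (2026) showed that spherical noise with averaging helps in tensor PCA and related problems. That benefit concerns escaping an uninformative region, whereas ours concerns the choice among global minima.

Markov chains with an *explicit* sparsity prior have been analyzed by Dalalyan and Tsybakov (2012), Yang et al. (2016), and Montanari and Wu (2024). The closest algorithmic result is by Lee et al. (2026), who prove efficient sparse recovery for an annealed Langevin sampler with a Bernoulli–Gaussian diffusion prior. Our algorithm uses only the gradient of the training loss. To our knowledge, Theorem 2.1 is the first sparse recovery guarantee in which spherical noise is the source of regularization.

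Several ideas are borrowed. That volume exponents govern Gibbs measures near singularities is the basis of singular learning theory (Watanabe, 2009), and Theorem 2.2 is a computation of this kind. Tracking an $L^2$ norm during annealing goes back to Holley and Stroock (1988), who use a spectral gap at each temperature. We replace the gap by local stationarity, in the spirit of Balasubramanian et al. (2022) and Liu et al. (2024). The Gaussian mixture representation in Stage 1 is familiar from sparse Bayesian learning (Tipping, 2001), and log-concavity in the logarithms of the scales is used by Eskenazis et al. (2018).

## 2 Setup and Main Results

### 2.1 Setup and Backgrounds

**Parameterization.** Fix an integer $L\ge2$ and let $\varphi(x)=\operatorname{sign}(x)|x|^L$, applied entrywise. The parameter $v\in\mathbb R^d$ defines the predictor $x\mapsto\langle u,x\rangle$ with $u=\varphi(v)$. For odd $L$, this is a diagonal linear network with $L$ tied layers. For $L=2$, it agrees with the model of HaoChen et al. on the positive orthant.

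**Data distribution.** The matrix $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries, and the labels are $Xu^\star$. The fixed ground truth $u^\star$ has support $S$ of size $r\ge1$. We normalize it so that $|u_k^\star|\ge1$ on $S$, and let $\kappa\ge1$ satisfy $\|u^\star\|\le\kappa\sqrt r$. For entries in $\{0,\pm1\}$ we can take $\kappa=1$.

**Loss function.** With $G=X^\top X/n$, the training loss is
$$\mathcal L(v)=\tfrac12(u-u^\star)^\top G(u-u^\star).$$
The test error is $\|u-u^\star\|^2$.

**Gradient descent with Gaussian noise.** The algorithm is
$$v^{[i+1]}=v^{[i]}-\eta_i\nabla\mathcal L(v^{[i]})+\sigma_i\xi_i,\qquad \xi_i\sim\mathcal N(0,I_d)\text{ independent}.\tag{1}$$
The *temperature* of a step is $\sigma_i^2/(2\eta_i)$. The small-step limit at temperature $T$ is the Langevin diffusion
$$dv=-\nabla\mathcal L(v)\,dt+\sqrt{2T}\,dW.\tag{2}$$

**Label noise.** Following Pillaud-Vivien et al. (2022), we model label noise of level $\sigma$ by the Itô equation
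$$dv=-\nabla\mathcal L(v)\,dt+\frac{\sigma}{\sqrt n}\,\varphi'(v)\odot X^\top dW,\tag{3}$$
where $W$ is now a Brownian motion in $\mathbb R^n$.

**Notations.** We write $K=d/L$ and $\alpha=1-1/L$. Vector norms are Euclidean unless marked. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.2 Main Results

**Theorem 2.1.** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $\tau>0$, $\epsilon\in(0,1)$ and $\Lambda=ndL\kappa\log(\tau+3)/\epsilon$. Suppose that*
$$n\ \ge\ (1+\gamma)\frac dL+C_\gamma\Big(r\log L\,\log^2(2\kappa)+\log\Lambda\Big).\tag{4}$$
*Then there is a deterministic schedule for (1), depending only on $(n,d,L,\kappa,\tau,\epsilon,\gamma)$, with $N\le\Lambda^{C_\gamma}$ steps. It consists of*

1. *one step of pure noise,*
2. *a phase at a constant high temperature,*
3. *a phase in which the temperature decreases geometrically to $\Theta_\gamma(\epsilon^2/n)$.*

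*For every initialization with $\|v^{[0]}\|_\infty\le\tau$, with probability at least $1-1/\Lambda$ over the data and the noise,*
$$\|\varphi(v^{[N]})-u^\star\|\le\epsilon.$$

The constant $C_\gamma$ does not depend on the depth. For $\kappa=1$, $r\le d/2$ and $L=\lceil d/r\rceil$, the theorem therefore needs
$$O\big(r\log(d/r)+\log(1/\epsilon)+\log\log(\tau+3)\big)$$
samples. The leading term is that of basis pursuit. The schedule does not use $r$, and the initialization may depend on the data. We have not optimized the exponent of the running time.

The next theorem identifies $d/L$ as the true leading term for Langevin dynamics. For the diffusion (2), let
$$\Pi_T(\epsilon)=\lim_{t\to\infty}\Pr\big(\|\varphi(v_t)-u^\star\|\le\epsilon\big),$$
where the probability includes the data.

**Theorem 2.2.** *Let $1\le n<d$ and $n^\star=r+(d-r)/L$. The limit $\Pi_T(\epsilon)$ exists and does not depend on the initialization. Moreover:*

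1. *If $n\le d/L$, then $\Pi_T(\epsilon)=0$ for all $T,\epsilon>0$.*
2. *If $d/L<n<n^\star$, then $\sup_{T>0}\Pi_T(\epsilon)\to0$ as $\epsilon\to0$.*
3. *If $n\ge n^\star$, then $\Pi_T(\epsilon)\to1$ as $T\to0$, for every $\epsilon>0$.*

The first case is the divergence found by HaoChen et al. At the other extreme, $r+1$ samples suffice once $L\ge d-r$, although with no bound on the time.

Label noise does not benefit from depth in this way.

**Theorem 2.3.** *Let $L\ge3$ and $r\le n\le c\,d^{1-2/L}r^{2/L}$. Fix an initialization with nonzero entries, independent of the data. With probability at least $1-Cde^{-cn}$ over the data, the following holds for every $\sigma>0$. Almost surely, the solution of (3) either explodes or satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t\|\varphi(v_{t'})-u^\star\|^2\,dt'\ \ge\ \frac r{128}.$$

For $\kappa=1$, this is a constant fraction of the error of the zero predictor. Once $L\ge\log(d/r)$, the theorem applies up to $n=\Omega(d)$. Theorems 2.2 and 2.3 compare the two noises on equal terms, at a constant level and in the long run. They are not lower bounds for every time-varying schedule.

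## 3 Analysis Overview of Annealed Gaussian Noise (Theorem 2.1)

### 3.1 Warm-up: Why a Parameter Costs $1/L$ of a Sample

Suppose that $u^\star=0$ and $T=1$. The parameters with $\|u\|\approx\rho$ occupy a volume proportional to $\rho^{d/L}$. Such a parameter fits $n$ Gaussian samples to constant accuracy with probability proportional to $\rho^{-n}$. So the Gibbs mass at scale $\rho$ behaves like $\rho^{K-n}$, and large predictors are rare when $n>K$.

To use this fact, we must keep the law of the iterate comparable to the Gibbs measure while cooling. The cost of a cooling step is determined by the current training loss. Here homogeneity helps. Since $v\cdot\nabla\mathcal L=2L\mathcal L$, integration by parts gives $\mathbb E[2\mathcal L]=K$ at equilibrium. This argument is local, so it also applies approximately to any law that has nearly stopped changing. The proof extends this observation to $u^\star\ne0$.

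**Conventions.** In this section and in Appendices A–D and G, we assume (4) with $C_\gamma$ large. In particular, $n$ and $\Lambda$ are as large as needed in terms of $\gamma$, and
$$n-K\ge\max(\gamma n/2,\ r+1).$$
The letter $P$ denotes a deterministic bound $\Lambda^a$, where $a$ depends only on $\gamma$ and may change between occurrences. The exponent $a$ never depends on $C_\gamma$.

Let $\mathcal E$ be the event that $1/2\le G_{kk}\le2$ for all $k$. It has probability at least $1-2de^{-n/16}$, and it implies $\|G\|\le2d$.

**Rescaling.** At temperature $T$, put $\omega=T^{-1/2}$. Multiply $v$ by $\omega^{1/L}$ and time by $T^{\alpha}$, keeping the names $v$, $u=\varphi(v)$ and $t$. Then (2) becomes
$$dv=-\nabla\ell\,dt+\sqrt2\,dW,\qquad \ell=\tfrac12h^\top Gh,\quad h=u-w,\quad w=\omega u^\star.\tag{5}$$
We write $g=Gh$, so that $\partial_k\ell=\varphi'(v_k)g_k$. The generator is $\mathcal A=\Delta-\nabla\ell\cdot\nabla$, and the unnormalized Gibbs measure is $dm=e^{-\ell}dv$.

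**The potential function.** We discard paths when they leave a bounded open set $\Omega$. Let $p_t=f_te^{-\ell}$ be the density of the surviving paths. Our potential is
$$M(p)=\int p^2e^{\ell}\,dv=\|f\|_m^2,$$
where $\|\cdot\|_m$ is the norm of $L^2(m)$. By Cauchy–Schwarz, every set $E$ satisfies
$$p(E)\le\sqrt{M(p)\,m(E)}.\tag{6}$$

We use standard facts about killed reversible diffusions (Fukushima et al., 2011, Section 4.4). We have $f_t(v)=\mathbb E_v[f_0(v_t);\text{ survival}]$. This is the self-adjoint semigroup of the form $\|\nabla f\|_m^2$ on $H_0^1(\Omega)$. Hence, for $t>0$,
$$f_t\in H_0^1(\Omega),\qquad \frac d{dt}M(p_t)=-2\|\nabla f_t\|_m^2,\qquad \|\nabla f_t\|_m^2\le\frac{M(p_0)}t.\tag{7}$$
The *expected discarded mass* means $\mathbb E_X[\mathbf 1_{\mathcal E}\cdot\text{discarded mass}]$.

### 3.2 Stage 0: Large Noise Erases the Initialization

At a high enough temperature, both the initialization and the signal are negligible after rescaling. The coordinates then diffuse almost freely inside an interval $[-b,b]$ on which $\varphi$ is tiny. Set
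$$b=\Lambda^{-6/L},\quad t_0=b^2/\Lambda,\quad t_1=b^2\Lambda,\quad A_0=\Lambda^{16/\gamma},\quad R=A_0\sqrt n,$$
$$\Omega_{\rm hot}=\{\|h\|<2R,\ \ell<2\Lambda^2\}.$$

**Theorem 3.1.** *Suppose $\|w\|\le1/(20dR)$. Start (5) at time $t_0$ from $\mathcal N(0,2t_0I)$. Discard the paths that start outside $[-b,b]^d$ or leave $\Omega_{\rm hot}$. On $\mathcal E$,*
$$p_t\le12(2b)^{-d}e^{-\ell}\qquad\text{for all }t\ge t_1.$$
*The expected discarded mass by time $t$ is at most $2de^{-\Lambda/4}+tP\Lambda^{-n}$.*

This keeps $u$ polynomially bounded, even though a constant-factor overshoot in $v$ would make $u$ exponentially large in $L$. The proof, in Appendix A, compares the density with a product of reflected heat kernels.

### 3.3 Stage 1: Hidden Convexity Gives Equilibrium at High Temperature

Theorem 3.1 gives $M\le12\cdot2^{-d}\Lambda^{6K}$. The factor $\Lambda^{6K}$ is too large for a sharp threshold. We remove it with a Poincaré inequality for the signal-free Gibbs measure, which is in general not log-concave.

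**Lemma 3.2.** *Let $Q\succeq\lambda_0I$ and $Q_{kk}\le\lambda_1$ for all $k$, where $0<\lambda_0\le1\le\lambda_1$. Under the probability density proportional to $\exp(-\frac12\varphi(v)^\top Q\varphi(v))$, every smooth compactly supported $F$ satisfies*
$$\operatorname{Var}F\le Cd^2L^2(\lambda_1/\lambda_0)^3\,\mathbb E\|\nabla F\|^2.$$

The reason is that $u$ is a mixture of centered Gaussians, and the mixing law is log-concave in logarithmic coordinates.

**Theorem 3.3.** *In the setting of Theorem 3.1, there is a deterministic time $t_2\in[t_1,P]$ such that $M(p_{t_2})\le2^{-d}e^{K+16}$ on $\mathcal E$.*

Both statements are proved in Appendix B.

### 3.4 Stage 2: Cooling without Mixing

Let $C_0$ be the absolute constant of Lemma G.2, and set
$$A=e^{2(C_0+5)/\gamma},\qquad \rho=A\sqrt n,\qquad \Omega=\{\|h\|<2\rho\},\qquad s=\omega\sqrt r/\rho.$$
The number $s$ compares the signal with the radius of $\Omega$. The next lemma takes the place of a mixing bound.

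**Lemma 3.4.** *Suppose $\mathcal E$ holds and $\omega\le6\rho/\epsilon$. Every $f\in H_0^1(\Omega)$ satisfies*
$$\int2\ell f^2\,dm\le\big(K+e(s)\big)\|f\|_m^2+P\|f\|_m\|\nabla f\|_m,$$
*where*
$$e(s)=\alpha r\,\mathbf 1\{s\ge1\}+C\rho\sqrt{r\log L}\,\min\{\kappa s,1,s^{-1/2}\}.$$

Each term has a counterpart in the cooling argument. The term $K$ cancels exactly against the Jacobian of the rescaling. The term $\alpha r$ matches the shrinking volume available to the support coordinates. The rest of $e(s)$ is integrable in $\log s$. The gradient term becomes negligible after polynomial time, by (7).

**Theorem 3.5.** *Let $\omega_0\le1$ satisfy $\log(1/\omega_0)\le P$. Suppose that the initial sub-probability density at $\omega_0$ has $M\le2^{-d}e^{K+16}$ on $\mathcal E$. There are deterministic $\delta\in[1/P,1]$ and $t_*\le P$ with the following property.*

*Put $\omega_j=\omega_0e^{j\delta}$, and let $J$ be the first index with $\omega_J\ge2\rho/\epsilon$. For $j=0,\dots,J$, run (5) with $\omega=\omega_j$ for time $t_*$, discarding paths that are ever outside the current $\Omega$. Then the expected discarded mass is at most $Pe^{-n}$.*

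In the original coordinates, every surviving path ends with error less than $2\rho/\omega_J\le\epsilon$. Appendix C proves Lemma 3.4 and Theorem 3.5. Appendix D combines the stages and passes to discrete time.

## 4 Analysis Overview of Constant Noise Levels (Theorems 2.2 and 2.3)

Theorem 2.2 follows from the volume count of Section 3.1, carried out at both large and small scales. At a small distance $\rho$ from $u^\star$, a support coordinate of $v$ has room of order $\rho$, and every other coordinate has room of order $\rho^{1/L}$. The Gibbs mass at this distance is therefore of order $T^{n/2}\rho^{n^\star-n}$. Small scales dominate exactly when $n\ge n^\star$. See Appendix E.

For Theorem 2.3, we apply Itô's formula to $|v_k|^{2-L}$, which makes the label noise additive. To hold the support coordinates in place, the time-averaged residual must balance the shrinkage caused by the noise. That residual also correlates by chance with many irrelevant features. When $L>2$, the shrinkage weakens as a coordinate approaches zero, so it cannot keep those features small. See Appendix F.

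## 5 Conclusion

Spherical Gaussian noise has an implicit bias whose strength is set by the depth of the parameterization. With enough depth, it matches the sample complexity of explicit $\ell_1$ minimization in polynomial time, in a model where persistent label noise fails. Our results use tied weights, and we make no claim about untied networks. It remains open whether some temperature schedule can succeed from a large initialization with substantially fewer than $d/L$ samples.

## A Proof of Stage 0 (Theorem 3.1)

Here and in Lemma G.3, we apply Itô's formula to functions whose spatial gradients are only locally Lipschitz. This is valid for the nondegenerate diffusion (5); see Krylov (1980, Section 2.10).

**The comparison function.** Put $q=e^{-\pi^2t/b^2}$. For $|x|\le b$, define
$$\psi_t(x)=\sum_{j\in\mathbb Z}\frac{e^{-(x-2jb)^2/4t}}{\sqrt{4\pi t}}=\frac1{2b}\sum_{j\in\mathbb Z}q^{j^2}e^{i\pi jx/b}=\frac1{2b}\prod_{j\ge1}(1-q^{2j})\,\big|1+q^{2j-1}e^{i\pi x/b}\big|^2.$$
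The equalities are Poisson summation and the Jacobi triple product. For $|x|>b$, set $\psi_t(x)=\psi_t(b)$.

On $[-b,b]$, the function $\psi_t$ solves the heat equation and has integral one, and $\psi_t'(\pm b)=0$. The product formula shows that $\psi_t(b)$ increases with $t$ and is at most $1/(2b)$. Hence $\partial_t\psi_t\ge\psi_t''$ almost everywhere on $\mathbb R$. For $t\ge t_0$ we have $1-q\ge1/\Lambda$, so the product formula also gives
$$\Big|\frac{\psi_t'}{\psi_t}\Big|\le\frac\pi b\sum_{j\ge1}\frac{2q^{2j-1}}{1-q}\le\frac{2\pi\Lambda^2}b.$$

**The density bound.** For $t_0\le t\le t_1$, let $\Psi_t(v)=\prod_k\psi_t(v_k)$. Assume $\mathcal E$. On $\Omega_{\rm hot}$ we have $|g_k|\le\sqrt{2G_{kk}\ell}\le3\Lambda$. Only coordinates with $|v_k|<b$ contribute to $\nabla\Psi_t$, so
$$|\nabla\ell\cdot\nabla\log\Psi_t|\le d\cdot Lb^{L-1}\cdot3\Lambda\cdot\frac{2\pi\Lambda^2}b\le\frac{19}{b^2\Lambda^2}\le\frac1{t_1}.$$
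Thus $F_t=2e^{t/t_1}\Psi_t$ satisfies $\partial_tF_t\ge\mathcal AF_t$ almost everywhere on $\Omega_{\rm hot}$.

On $[-b,b]^d$ we have $\|h\|\le\sqrt d\,\Lambda^{-6}+\|w\|$, and so $\ell\le d\|h\|^2\le1/2$. On this cube the initial Gaussian density is at most $\Psi_{t_0}$. Therefore $f_{t_0}\le F_{t_0}$. Itô's formula, applied to $F$ with time reversed and stopped on leaving $\Omega_{\rm hot}$, gives $f_t\le F_t\le6\Psi_t$ for $t\le t_1$.

At time $t_1$, the Fourier series gives $\psi_{t_1}\le(1+3e^{-\pi^2\Lambda})/(2b)$, so $\Psi_{t_1}\le2(2b)^{-d}$. The semigroup does not increase the supremum of $f_t$, which proves the density bound. If we define $\Psi_t=2(2b)^{-d}$ for $t>t_1$, then $f_t\le6\Psi_t$ for all $t\ge t_0$.

**The discarded mass.** Let $\psi$ be either $\psi_t$ or the constant $1/(2b)$. Since $\int_1^\infty e^{-x^{2L}/2}dx\le1/L$,
$$\int\psi(x)e^{-\varphi(x)^2/2A_0^2}dx\le1+\frac{A_0^{1/L}-b+A_0^{1/L}/L}b=\Big(1+\frac1L\Big)\frac{A_0^{1/L}}b.$$
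The set $\Omega_{\rm hot}$ lies in the deterministic set $\{\|u\|\le3R\}$, and the last display gives
$$\int_{\|u\|\le3R}\Psi_t\,dv\le2e^{9n/2}(e\Lambda^6A_0)^K.$$

Let $\Omega'=\{\|h\|\le R,\ \ell\le\Lambda^2\}$. For each fixed $v$, identity (13) below gives
$$\mathbb E_X\big[e^{-\ell}\mathbf 1\{v\notin\Omega'\}\big]\le A_0^{-n}+e^{-\Lambda^2}\le2A_0^{-n}.$$
Using $n-K\ge\gamma n/2$, we obtain
$$\mathbb E_X\big[\mathbf 1_{\mathcal E}\,p_t(\Omega_{\rm hot}\setminus\Omega')\big]\le24e^{6n}\Lambda^{6n}A_0^{-\gamma n/2}=24e^{6n}\Lambda^{-2n}\le\Lambda^{-n}.$$
The cube $[-b,b]^d$ lies in $\Omega'$ on $\mathcal E$, and the initial Gaussian has mass at most $2de^{-\Lambda/4}$ outside it. Lemma G.3 finishes the proof. ∎

## B Proof of Stage 1 (Theorem 3.3)

**Proof of Lemma 3.2.** The density of $u=\varphi(v)$ is proportional to $e^{-u^\top Qu/2}\prod_k|u_k|^{-\alpha}$. Also,
$$|u_k|^{-\alpha}\propto\int_{\mathbb R}\exp\big(\alpha z_k/2-e^{z_k}u_k^2/2\big)\,dz_k.$$
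Hence $u$ is a marginal of a pair $(u,z)$ described as follows. Given $z$, the vector $u$ is a centered Gaussian with precision $Q_z=Q+\operatorname{diag}(e^{z})$. The density of $z$ is proportional to $e^{\alpha\sum_kz_k/2}(\det Q_z)^{-1/2}$.

*Step 1: the mixing law.* Expanding in principal minors gives
$$\det Q_z=\sum_{U\subseteq[d]}\det(Q_{U^c,U^c})\exp\Big(\sum_{k\in U}z_k\Big).$$
The coefficients are positive, so $\log\det Q_z$ is convex. Thus the law of $z$ is log-concave.

With $z_{-k}$ fixed, $\det Q_z$ is proportional to $a+e^{z_k}$, where $a\in[\lambda_0,\lambda_1]$ is a Schur complement. So $y=z_k-\log a$ has conditional density proportional to $e^{\alpha y/2}(1+e^y)^{-1/2}$. This function is within a factor $\sqrt2$ of $\min(e^{\alpha y/2},e^{-y/2L})$. Hence $\mathbb Ey^2\le CL^2$, and
$$\mathbb E\|z\|^2\le Cd\big(L^2+\log^2(\lambda_1/\lambda_0)\big)\le CdL^2\lambda_1/\lambda_0.$$
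Every log-concave law satisfies a Poincaré inequality with constant at most $C\,\mathbb E\|z-\mathbb Ez\|^2$ (Kannan et al., 1995; Bobkov, 1999).

We apply this to $H(z)=\mathbb E[F\mid z]$. We have $\partial_kH=-\frac12e^{z_k}\operatorname{Cov}(F,u_k^2\mid z)$ and $\operatorname{Var}(u_k^2\mid z)\le2e^{-2z_k}$. Therefore $(\partial_kH)^2\le\operatorname{Var}(F\mid z)$. The law of total variance gives
$$\operatorname{Var}F\le Cd^2L^2(\lambda_1/\lambda_0)\,\mathbb E\operatorname{Var}(F\mid z).\tag{8}$$

*Step 2: the Gaussian components.* We use the spectral gap of the Gaussian Gibbs sampler (Amit, 1996), and include its short proof. Fix $z$, and let $D$ be the diagonal part of $Q_z$. Then $Q_z\succeq(\lambda_0/\lambda_1)D$. So the unit vectors $a_k=Q_z^{1/2}e_k/\sqrt{D_{kk}}$ satisfy $\sum_ka_ka_k^\top\succeq(\lambda_0/\lambda_1)I$.

Expand $F$ in Hermite tensors of the standard Gaussian vector $Q_z^{1/2}u$. On tensors of order $j\ge1$, conditioning on $u_{-k}$ acts as $(I-a_ka_k^\top)^{\otimes j}$, and
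$$I-(I-a_ka_k^\top)^{\otimes j}\succeq a_ka_k^\top\otimes I^{\otimes(j-1)}.$$
Summing over $k$ and $j$, and then averaging over $z$, gives
$$\mathbb E\operatorname{Var}(F\mid z)\le\frac{\lambda_1}{\lambda_0}\sum_k\mathbb E\operatorname{Var}(F\mid u_{-k},z)\le\frac{\lambda_1}{\lambda_0}\sum_k\mathbb E\operatorname{Var}(F\mid v_{-k}).$$

*Step 3: single coordinates.* Given $v_{-k}$, the law of $v_k$ has the form in Lemma G.1 with $q=Q_{kk}\ge\lambda_0$. So the last sum is at most $36\lambda_0^{-1}\mathbb E\|\nabla F\|^2$. Combining this with (8) proves the lemma. ∎

**Proof of Theorem 3.3.** Take $Q=G+R^{-2}I$, $\lambda_0=R^{-2}$ and $\lambda_1=3$. On $\Omega_{\rm hot}$,
$$\big|\ell-\tfrac12u^\top Qu\big|\le6dR\|w\|+d\|w\|^2+\tfrac92\le5.$$
Jensen's inequality on $[-1,1]^d$ gives
$$\int e^{-u^\top Qu/2}dv\ge2^d\exp\Big(-\frac{\operatorname{tr}Q}{2(2L+1)}\Big)\ge2^de^{-K}.$$
Lemma 3.2 extends to $H_0^1(\Omega_{\rm hot})$ by density. Apply it to $f_t$, and use the two displays together with $\int f_t\,dm\le1$. This yields
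$$M(p_t)\le2^{-d}e^{K+15}+P\|\nabla f_t\|_m^2.$$
By (7), the excess of $M(p_t)$ over $2^{-d}e^{K+15}$ decays exponentially at rate at least $1/P$. Theorem 3.1 gives $M(p_{t_1})\le12\cdot2^{-d}\Lambda^{6K}$. A further time $P\log(12\Lambda^{6K})$, which is again polynomial, therefore suffices. ∎

## C Proof of Stage 2 (Theorem 3.5)

**Proof of Lemma 3.4.** By density and homogeneity, we may assume that $f$ is smooth with compact support in $\Omega$, and that $\|f\|_m=1$. Write $\langle F\rangle=\int Ff^2dm$ and $\zeta=\|\nabla f\|_m$. On $\Omega$, the quantities $|v_k|$, $|g_k|$ and $\ell$ are at most $P$.

*Step 1: integration by parts.* Let $V$ be a Lipschitz function of $v_k$ with $|V|\le|v_k|$. Then
$$\langle V\varphi'(v_k)g_k\rangle=\langle V'\rangle+2\int fV\,\partial_kf\,dm\le\langle V'\rangle+P\zeta.\tag{9}$$
The choice $V=v_k/L$ gives
$$\langle u_kg_k\rangle\le1/L+P\zeta.\tag{10}$$

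*Step 2: each $g_k$ is small.* On a line in direction $k$, the measure $m$ normalizes to a law $\nu$ of the form in Lemma G.1, with $q=G_{kk}\in[1/2,2]$ and $g_k=q(\varphi(v_k)-a)$. Let $P_1\le P$ bound $g_k^4$ on $\Omega$, and put $F=\min(g_k^4,P_1)$. By Lemma G.1,
$$\begin{aligned}\mathbb E_\nu[Ff^2]&\le\mathbb E_\nu F\cdot\mathbb E_\nu f^2+P_1\,\mathbb E_\nu\big|f^2-(\mathbb E_\nu f)^2\big|\\&\le C\log^2L\cdot\mathbb E_\nu f^2+CP_1\sqrt{\mathbb E_\nu f^2\cdot\mathbb E_\nu(\partial_kf)^2}.\end{aligned}$$
Integrating over lines and using Cauchy–Schwarz gives $\langle g_k^4\rangle\le C\log^2L+CP_1\zeta$.

If $\zeta>1/P_1$, the lemma already follows from $\ell\le P$. So we may assume
$$\langle g_k^4\rangle\le C\log^2L\qquad\text{for all }k.\tag{11}$$

*Step 3: the case $s<1$.* We have the two identities
$$2\ell=\sum_ku_kg_k-w_S^\top g_S=\sum_{k\notin S}u_kg_k+h_S^\top g_S.$$
By (11), $\langle\|g_S\|\rangle\le C\sqrt{r\log L}$. Also $\|w\|\le\kappa s\rho$ and $\|h\|\le2\rho$. Applying (10) to both identities gives
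$$\langle2\ell\rangle\le K+C\rho\sqrt{r\log L}\,\min(\kappa s,1)+P\zeta.$$

*Step 4: the case $s\ge1$.* Let $\vartheta(x)=\operatorname{sign}(x)\min\{|x|,(\omega/2-|x|)_+\}$. For $k\in S$, take $V=\vartheta(h_k)/\varphi'(v_k)$, set to zero where $\vartheta(h_k)=0$.

Since $|w_k|\ge\omega$, we have $|u_k|\ge\omega/2$ on the support of $V$. So $V$ is Lipschitz, $|V|\le|v_k|$, and almost everywhere
$$V'=\vartheta'(h_k)-\alpha\vartheta(h_k)/u_k\le1+2|h_k|/\omega.$$
Now (9) and $\|h_S\|_1\le2\rho\sqrt r$ give
$$\sum_{k\in S}\langle\vartheta(h_k)g_k\rangle\le r+4r/s+P\zeta.$$

For the remainder, $|x-\vartheta(x)|\le|x|\mathbf 1\{|x|>\omega/4\}\le2\omega^{-1/2}|x|^{3/2}$. Hölder's inequality and (11) give
$$\sum_{k\in S}\big\langle|h_k-\vartheta(h_k)|\,|g_k|\big\rangle\le C\omega^{-1/2}\rho^{3/2}r^{1/4}\sqrt{\log L}=C\rho\sqrt{r\log L}\;s^{-1/2}.$$
Finally, add (10) over $k\notin S$. The main terms sum to $(d-r)/L+r=K+\alpha r$. The term $4r/s$ is absorbed into the last display because $\sqrt r\le\rho$. ∎

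**Proof of Theorem 3.5.** Let $D=1+\log(2\rho/(\epsilon\omega_0))$, so that $J\delta\le D\le P$. Let $B=4d\rho^2$, which bounds $\ell$ on $\Omega$ under $\mathcal E$. With $P_2$ the polynomial from Lemma 3.4, choose
$$\delta=\frac1{13DB^2},\qquad t_*=(P_2D)^2.$$
Every $\omega_j$ is at most $6\rho/\epsilon$, so that lemma applies in every round. Let $M_j$ be the potential at the start of round $j$, before any paths are discarded in that round. Let $s_j=\omega_j\sqrt r/\rho$.

*One cooling step.* Work on $\mathcal E$. By (7), at the end of round $j$ we have $\|f\|_m^2\le M_j$ and $\|\nabla f\|_m^2\le M_j/t_*$. Passing to $\omega_{j+1}$ multiplies $v$ by $e^{\delta/L}$, volumes by $e^{\delta K}$, and $\ell$ by $e^{2\delta}$. Therefore
$$M_{j+1}=e^{-\delta K}\int f^2e^{(e^{2\delta}-1)\ell}\,dm.$$
On $\Omega$, the exponential inside the integral is at most $1+2\delta\ell+13\delta^2B^2$. Lemma 3.4 then gives
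$$M_{j+1}\le e^{-\delta K}M_j\big(1+\delta K+\delta e(s_j)+2\delta/D\big)\le M_j\exp\big(\delta e(s_j)+2\delta/D\big).$$

*Summing over steps.* The sequence $s_i$ is geometric with ratio $e^\delta$, so
$$\delta\sum_{i<j}\mathbf 1\{s_i\ge1\}\le\log\max(1,s_j),\qquad \delta\sum_i\min\{\kappa s_i,1,s_i^{-1/2}\}\le C\log(2\kappa).$$
By (4), $CA\sqrt{nr\log L}\,\log(2\kappa)\le n$. Since $K+18\le2n$ and $s_j\le\omega_j/A$, we conclude that
$$M_j\le2^{-d}e^{3n}\max(1,\omega_j/A)^{\alpha r}.\tag{12}$$

*The discarded mass.* The bound (12) holds throughout round $j$. Combine it with (6), Lemma G.2 and Jensen's inequality. The powers of $2^d$ and of $\max(1,\omega_j/A)$ cancel, so at every time
$$\mathbb E_X\big[\mathbf 1_{\mathcal E}\,p_t(\|h\|>\rho)\big]\le\big(e^{(C_0+3)n}A^{-\gamma n/2}\big)^{1/2}=e^{-n}.$$
By Lemma G.3, the expected discarded mass is at most $(J+1)(1+Pt_*)e^{-n}\le Pe^{-n}$. ∎

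## D Proof of Theorem 2.1

Choose the initial temperature $T_0=\omega_0^{-2}$, where
$$\omega_0=\frac{\Lambda^{-6}\big((\tau+1)\Lambda^4\big)^{-L}}{20dR\kappa\sqrt n}.$$
Then $\log(1/\omega_0)\le P$ and $\|w\|\le1/(20dR)$. The rescaled initialization has norm at most $b\Lambda^{-3}$.

The first step uses $\eta_0=0$ and $\sigma_0=\sqrt{2t_0}\,T_0^{1/2L}$. Conditionally on the data, the rescaled iterate is then within $\Lambda^{-2}$ of $\mathcal N(0,2t_0I)$ in total variation.

From this Gaussian, run the diffusion as in Theorems 3.1, 3.3 and 3.5. The total rescaled time and the number of rounds are at most $P$. The probability that $\mathcal E$ fails or the path is discarded is at most
$$2de^{-n/16}+2de^{-\Lambda/4}+P\Lambda^{-n}+Pe^{-n}\le\Lambda^{-2},$$
because $n\ge C_\gamma\log\Lambda$. Every surviving path ends with error at most $\epsilon$.

It remains to discretize. We have $|\varphi'|,|\varphi''|\le L^2(1+|\varphi|)$ almost everywhere. All the domains above lie in a cube $\{\|\varphi(v)\|_\infty\le P\}$. Under $\mathcal E$, the drift $\nabla\ell$ is bounded by $P$ and is $P$-Lipschitz on this cube. Compose it with the projection onto the cube to obtain a drift $\beta$ with the same bounds on all of $\mathbb R^d$. This does not affect the surviving paths.

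Divide each constant-temperature interval into equal steps of rescaled length at most $\bar\eta\le1$. Consider the continuously interpolated Euler scheme for $\beta$, and let $\underline t$ be the last grid time before $t$. By Girsanov's theorem, its path law has relative entropy
$$\frac14\int\mathbb E\|\beta(v_t)-\beta(v_{\underline t})\|^2\,dt\le P\bar\eta$$
with respect to the diffusion. By Pinsker's inequality, an inverse polynomial $\bar\eta$ makes the total variation distance at most $\Lambda^{-2}$.

On surviving paths the projection is inactive. A rescaled step of length $\eta'$ at temperature $T$ is then exactly (1) with $\eta_i=\eta'T^{-\alpha}$ and $\sigma_i=\sqrt{2\eta'}\,T^{1/2L}$. The number of steps is at most $P\le\Lambda^{C_\gamma}$, and the failure probability is at most $3\Lambda^{-2}\le1/\Lambda$. ∎

## E Proof of Theorem 2.2

We return to the original coordinates, with $h=u-u^\star$. Let $dm_T=e^{-\mathcal L/T}dv$ and $Z_T=m_T(\mathbb R^d)$. In this section, constants may depend on $n,d,L,u^\star$, and $c_X>0$ may also depend on $X$. None of them depends on $T$.

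The generator of (2) maps $\|v\|^2$ to $2dT-2Lu^\top Gh\le2dT+\frac L2u^{\star\top}Gu^\star$, so the diffusion does not explode. It is nondegenerate and reversible for $m_T$. We use the standard dichotomy for such diffusions (see Khasminskii, 2012, Chapter 4). If $Z_T<\infty$, the law converges in total variation to $m_T/Z_T$. If $Z_T=\infty$, the probability of every compact set tends to zero. Hence $\Pi_T$ exists and does not depend on the initialization.

**Lower bounds.** We use a tube around the solution set, as HaoChen et al. do for $L=2$. Almost surely, $\ker X$ has dimension $d-n$. For $\rho\ge\sqrt T$, let
$$U_\rho=\{h_1+h_2:\ h_1\in\ker X,\ \rho\le\|h_1\|<2\rho,\ h_2\perp\ker X,\ \|h_2\|\le\sqrt T\}.$$
These sets are disjoint for dyadic $\rho$, and $U_\rho$ has Lebesgue measure $c\rho^{d-n}T^{n/2}$. On it we have $\mathcal L/T\le\|G\|/2$. We also have $|u_k|\le3\rho$ off $S$ and $|u_k|\le C\max(1,\rho)$ on $S$. Since $dv=L^{-d}\prod_k|u_k|^{-\alpha}du$,
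$$m_T(h\in U_\rho)\ge c_XT^{n/2}\cdot\begin{cases}\rho^{n^\star-n},&\rho\le1,\\ \rho^{K-n},&\rho\ge1.\end{cases}$$

**Upper bounds.** The volume of $\{v:\|h\|\le\rho\}$ is at most $C\rho^{n^\star}$ for $\rho\le1/2$, and at most $C\rho^K$ for $\rho\ge1/2$. As in (13) below, $\mathbb E_Xe^{-\mathcal L/T}\le(nT)^{n/2}\|h\|^{-n}$. Summing over dyadic shells gives
$$\begin{aligned}\mathbb E_X\,m_T(\|h\|>\epsilon)&\le C_\epsilon T^{n/2}&&\text{if }n>K,\\ \mathbb E_X\,m_T(\|h\|\le\epsilon)&\le C\epsilon^{n^\star-n}\min(1,T)^{n/2}&&\text{if }n<n^\star\text{ and }\epsilon\le1/2.\end{aligned}$$
For $T\ge1$, the second bound follows from the volume bound alone. The first bound shows that $Z_T<\infty$ almost surely when $n>K$.

**Case 1.** If $n\le K$, summing the lower bound over large dyadic $\rho$ gives $Z_T=\infty$.

**Case 2.** The lower bound at $\rho=1$ and monotonicity in $T$ give $Z_T\ge c_X\min(1,T)^{n/2}$. So for every $a>0$,
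$$\sup_T\Pi_T(\epsilon)\le\Pr(c_X<a)+C\epsilon^{n^\star-n}/a.$$
Let $\epsilon\to0$ and then $a\to0$.

**Case 3.** Here $n\ge n^\star>K$. Summing the lower bound over dyadic $\rho\in[\sqrt T,1]$ shows that $T^{-n/2}Z_T\to\infty$ almost surely as $T\to0$. Meanwhile $T^{-n/2}m_T(\|h\|>\epsilon)$ has bounded expectation. The ratio $m_T(\|h\|>\epsilon)/Z_T$ therefore tends to zero in probability. It is at most one, so it also tends to zero in expectation. ∎

## F Proof of Theorem 2.3

We use the original coordinates, with $h=u-u^\star$ and $g=Gh$. Let $\varsigma_k$ be the initial sign of $v_k$. Until explosion, $dv_k$ is $v_k$ times an Itô differential with locally bounded coefficients, so these signs never change.

**Conditions on the data.** The hypothesis implies $r\le n\le cd$. With probability at least $1-Cde^{-cn}$, we have $1/2\le G_{kk}\le2$ for all $k$, $\|X_S\|\le3\sqrt n$, and
$$\sum_{k\notin S}\big(-\varsigma_k(X^\top z)_k\big)_+^2\ge\frac d{16}\|z\|^2\qquad\text{for all }z\in\mathbb R^n.$$

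The first two conditions are standard. For the third, Gordon's (1988) inequality states that a standard Gaussian matrix $\widetilde X$ with $n$ rows and a compact set $\mathcal Y$ of unit vectors satisfy
$$\mathbb E\min_{\|z\|=1}\max_{y\in\mathcal Y}z^\top\widetilde Xy\ge\mathbb E\max_{y\in\mathcal Y}\langle\xi,y\rangle-\sqrt n,$$
where $\xi$ is a standard Gaussian vector. Let $\widetilde X$ have columns $-\varsigma_kX_k$ for $k\notin S$, and let $\mathcal Y$ be the nonnegative unit vectors. For small $c$, the right side is at least $\sqrt d/3$. The min–max is 1-Lipschitz in $\widetilde X$, so Gaussian concentration gives the third condition.

**A balance equation.** Put $Y_k=|v_k|^{2-L}/(L(L-2))$ and $\lambda=\sigma^2L(L-1)/2$. Itô's formula gives
$$dY_k=\big(\varsigma_kg_k+\lambda G_{kk}|u_k|^{1-2/L}\big)dt-\frac{\sigma\varsigma_k}{\sqrt n}(X^\top dW)_k.$$
Let a bar denote the time average over $[0,t]$, and put $a_k=\overline{|u_k|^{1-2/L}}$. Almost surely $W_t/t\to0$. So on a path that does not explode,
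$$\varsigma_k\bar g_k+\lambda G_{kk}a_k=Y_k(t)/t+o(1).$$
Also $\bar g=X^\top z$ for some $z=z(t)\in\mathbb R^n$.

**The contradiction.** Suppose that $\overline{\|h\|^2}\le r/128$ at arbitrarily large times. In the second half of each such time interval, there is a time $t$ with both $\|h(t)\|^2\le r/64$ and $\overline{\|h\|^2}\le r/64$. We work along these times.

At least $r/2$ indices $k\in S$ satisfy both $|h_k(t)|\le1/2$ and $\overline{h_k^2}\le1/16$. For such an index, $Y_k(t)$ is bounded. Moreover, $|u_k|\ge1/2$ for at least three quarters of the time, so $a_k\ge3/8$. The balance equation gives $|\bar g_k|\ge3\lambda/16-o(1)$. For large $t$, it follows that
$$3\sqrt n\,\|z\|\ge\|\bar g_S\|\ge\lambda\sqrt r/9.$$

For $k\notin S$, the inequality $Y_k\ge0$ gives $(-\varsigma_k\bar g_k)_+\le2\lambda a_k+o(1)$. By Jensen's and Hölder's inequalities,
$$\sum_{k\notin S}a_k^2\le\sum_{k\notin S}\big(\overline{u_k^2}\big)^{1-2/L}\le d^{2/L}r^{1-2/L}.$$
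The third condition on the data now yields
$$\frac{\sqrt d}4\cdot\frac{\lambda\sqrt r}{27\sqrt n}\le2\lambda\,d^{1/L}r^{1/2-1/L}+o(1).$$
Thus $n\ge216^{-2}d^{1-2/L}r^{2/L}$, which contradicts the hypothesis for small $c$. ∎

## G Helper Lemmas

**Lemma G.1.** *Let $I(a)=\int_{\mathbb R}e^{-(\varphi(x)-a)^2/2}dx$. Then*
$$I(a)\le2^{1+1/2L}\le3\qquad\text{and}\qquad I(a)\le C(1+|a|)^{-\alpha}.$$
*For $q>0$ and $a\in\mathbb R$, the law $\nu$ with density proportional to $e^{-q(\varphi(x)-a)^2/2}$ satisfies*
$$\mathbb E_\nu\big[q^2(\varphi-a)^4\big]\le C\log^2L\qquad\text{and}\qquad\operatorname{Var}_\nu F\le36q^{-1/L}\,\mathbb E_\nu F'^2.$$

*Proof.* By scaling, assume $q=1$. The substitution $\xi=\varphi(x)-a$ gives $dx=L^{-1}|\xi+a|^{-\alpha}d\xi$. The Hardy–Littlewood rearrangement inequality then gives
$$I(a)\le I(0)=2^{1+1/2L}\,\Gamma(1+1/2L)\le2^{1+1/2L}.$$

Since $1+|a|\le(1+|\xi|)(1+|\xi+a|)$, we have
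$$(1+|a|)^\alpha|\xi+a|^{-\alpha}\le(1+|\xi|)\big(2+|\xi+a|^{-\alpha}\mathbf 1\{|\xi+a|\le1\}\big).$$
Using $\int_{-1}^1|y|^{-\alpha}dy=2L$, we obtain
$$\int e^{-\xi^2/4}|\xi+a|^{-\alpha}d\xi\le CL(1+|a|)^{-\alpha}.$$
This proves the second bound on $I$. Restricting to $|\xi|\le1$ shows that $\int e^{-\xi^2/2}|\xi+a|^{-\alpha}d\xi\ge(1+|a|)^{-\alpha}$. Hence $\mathbb E_\nu e^{\xi^2/4}\le CL$, and integrating the resulting tail bound gives $\mathbb E_\nu\xi^4\le C\log^2L$.

Finally, let $x_0=\varphi^{-1}(a)$. For $x\ge y\ge x_0$,
$$(\varphi(x)-a)^2\ge(\varphi(y)-a)^2+(\varphi(x)-\varphi(y))^2.$$
So $\nu([y,\infty))$ is at most $I(\varphi(y))\le3$ times the density at $y$. The same holds for left tails below $x_0$. If $F(x_0)=0$, Fubini's theorem gives $\mathbb E_\nu F^2\le6\,\mathbb E_\nu|FF'|$. Cauchy–Schwarz then gives the Poincaré inequality. ∎

**Lemma G.2.** *There is an absolute constant $C_0$ such that, in the coordinates (5) and for all $A\ge1$,*
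$$\mathbb E_X\,m(\|h\|\ge A\sqrt n)\le2^de^{C_0n}A^{-(n-K)}\max(1,\omega/A)^{-\alpha r}.$$

*Proof.* For fixed $v$, the loss $\ell$ has the law of $\|h\|^2\chi_n^2/(2n)$. Therefore
$$\mathbb E_Xe^{-\ell}=(1+\|h\|^2/n)^{-n/2}.\tag{13}$$
This is at most $A^{-n}$ on the shell $A\sqrt n\le\|h\|\le2A\sqrt n$. By Lemma G.1 and $K,r\le n$, the volume of this shell is at most
$$e^{2n}\int e^{-\|h\|^2/2A^2}dv=e^{2n}A^K\prod_kI(w_k/A)\le2^de^{Cn}A^K\max(1,\omega/A)^{-\alpha r}.$$
Doubling $A$ multiplies the resulting bound on the shell's expected mass by at most $2^{-(n-K-r)}\le1/2$. Summing over dyadic shells proves the lemma. ∎

**Lemma G.3.** *Suppose $\mathcal E$ holds, $\|w\|\le P$, $1\le\varrho\le P$ and $1\le B\le\infty$. Let*
$$\Omega=\{\|h\|<2\varrho,\ \ell<2B\},\qquad\Omega'=\{\|h\|\le\varrho,\ \ell\le B\}.$$
*For (5) killed outside $\Omega$, the mass discarded by time $t$, including at time zero, is at most*
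$$p_0(\mathbb R^d\setminus\Omega')+P\int_0^tp_{t'}(\Omega\setminus\Omega')\,dt'.$$

*Proof.* Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let
$$\chi=1-\theta(\|h\|^2/\varrho^2)\,\theta(\ell/B).$$
Then $\chi=1$ outside $\Omega$, while $\chi$ and $\mathcal A\chi$ vanish on $\Omega'$. On $\Omega$ we have $\|u\|\le P$. Since $|\varphi'|,|\varphi''|\le L^2(1+|\varphi|)$ and $\|G\|\le2d$, it follows that $|\mathcal A\chi|\le P$ almost everywhere on $\Omega$. Apply Itô's formula to $\chi(v_t)$, stopped on leaving $\Omega$, and take expectations. ∎
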